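# A Square-Root Law for Sparse-Quantized Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent scaling laws rank a compressed format by the mean-squared error with which it fits Gaussian data (GMSE). At $b$ bits per parameter, the best possible value is $4^{-b}$. This paper asks how much the optimum rises if the format must also have $r$ zeros in every group of $M$ parameters. We prove that the excess is exponentially small, with an exponent of order $\min\{M,s^{-2}\}$, where $s=r/M$ is the sparsity. For $r\gg\sqrt M$ and $s\to0$, we find the exact constant in the exponent and show that it is the same as for unstructured sparsity. Below this threshold, $\sqrt M$ zeros per group cost no more than one, up to a constant in the exponent. The same law gives the number of Gaussian moments that a sparse random vector can match. The main tool is a new growth inequality for nonnegative functions on Gaussian space.

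## 1 Introduction

Scaling laws for compressed training treat a sparse or quantized model as a dense model with fewer parameters [2, 3]. Panferov et al. [1] call the conversion factor the *capacity* of the representation, and find empirically that it is predicted by the GMSE. They use the optimal GMSE at a given bit-width as a benchmark for practical formats. They also observe that the capacity of a sparse-quantized format is close to the product of the capacities of its two components.

This paper studies the benchmark for the composite format. Once the number of bits is fixed, the codewords can be chosen with the sparsity pattern in mind, and it is not clear that the zeros should keep their usual cost.

**Contributions.** We answer two questions.

**Q1: What does sparsity cost at a fixed bit budget?** Without a bit limit, pruning a small fraction $s$ of a Gaussian tensor costs about $\pi s^3/6$. We show that, at any finite budget $b$, the optimal additional cost is
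$$\exp\big(-(\Gamma_b+o(1))/s^2\big),$$
with $\Gamma_b$ given in closed form.

**Q2: How large must the groups be?** Semi-structured sparsity requires the zeros to occur in every group. We show that the group size stops affecting the exponent at $M\approx s^{-2}$, that is, at $r\approx\sqrt M$. This is the harder part of the result. Standard concentration arguments reach only $M\approx s^{-3}$.

**Practical Implications.** The product rule for capacity does not extend to GMSE-optimal formats at a fixed total budget. Our law also gives the largest sparsity, and the order of the smallest group size, compatible with a small error tolerance.

## 2 Preliminaries

**Compressed Representations.** A $b$-bit representation of $N$ parameters is a set $R\subset\mathbb R^N$ with $|R|\le 2^{bN}$. The budget covers values, masks and scales together. Its error is
$$\mathit{GMSE}(R)=\frac1N\,\mathbb E\min_{y\in R}|X-y|^2,\qquad X\sim\mathcal N(0,I_N).$$
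By Shannon's theorem [6], the infimum over all $N$ and $R$ is $4^{-b}$.

**Sparsity Patterns.** For $1\le r<M$, let $\Sigma=\Sigma_{r,M}$ be the set of vectors in $\mathbb R^M$ with at least $r$ zeros. A representation is $(M-r){:}M$ sparse if every codeword consists of consecutive groups from $\Sigma$. We define
$$\Delta_b(r,M)=\inf\big\{\mathit{GMSE}(R): R\text{ is $b$-bit and $(M-r){:}M$ sparse}\big\}-4^{-b},$$
where $N$ ranges over the multiples of $M$. Unstructured sparsity allows the group to be the whole tensor, so its excess is $\Delta_b(s)=\inf_{r/M\ge s}\Delta_b(r,M)$.

**Parameters of the Law.** Logarithms are natural unless a base is shown. We write
$$s=\frac rM,\qquad L=\min\{M,s^{-2}\},\qquad \tau=\sqrt{1-(1-4^{-b})^2},\qquad \Gamma_b=\pi\tau\operatorname{artanh}\tau .$$
For $b=1,2,3,4$, the values of $\Gamma_b$ are approximately $1.653$, $0.397$, $0.098$ and $0.025$.

## 3 Theoretical Analysis

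Our main result covers every pattern and every bit budget.

**Theorem 1 (Square-root law).** *Fix $b>0$.*

*(a) There are $c,C>0$, depending only on $b$, such that for all $1\le r<M$,*
$$c\,e^{-CL}\le\Delta_b(r,M)\le C\,e^{-cL}.$$

*(b) If $s\to0$ and $r/\sqrt M\to\infty$, then*
$$s^2\log\frac1{\Delta_b(r,M)}\longrightarrow\Gamma_b .$$
*The same limit holds for $\Delta_b(s)$ as $s\to0$.*

**Discussion.** The complete proof is in the appendix. Rate-distortion theory reduces the problem to finding a distribution on $\Sigma$ that looks Gaussian after noise of variance $4^{-b}$ is added. A single coordinate can vanish with probability $p$ at a cost of about $e^{-\Gamma_b/p^2}$. This accounts for unstructured sparsity.

If we draw $M$ such coordinates independently, they violate the pattern with probability at least $(1-p)^M$. Discarding those draws and optimizing $p$ gives an exponent of order only $\min\{M^{2/3},s^{-2}\}$. To reach $\min\{M,s^{-2}\}$, we show that the violating draws can be *replaced* by valid ones. The replacement changes the noisy output by $e^{-cM}$, however small $p$ is.

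## 4 Findings

### 4.1 Finding 1: The Same Law Governs Gaussian Moments

Let $t(r,M)$ be the largest integer $t$ for which some probability distribution on $\Sigma_{r,M}$ has the same moments as $\mathcal N(0,I_M)$ up to total degree $t$.

**Theorem 2 (Moment matching).** *There are absolute constants $c,C>0$ such that*
$$cL\le t(r,M)\le CL\qquad\text{for all }1\le r<M .$$
*If $s\to0$ and $r/\sqrt M\to\infty$, then $s^2\,t(r,M)\to\pi$.*

In particular, a random vector can always have at least $\sqrt M$ zero coordinates and still match a number of Gaussian moments proportional to $M$. Even one zero is detected at degree $2M$, by the monomial $\prod_i y_i^2$.

### 4.2 Finding 2: Nonnegative Polynomials Barely Notice a Zero

Both theorems rest on Lemma 4 in the appendix. Its simplest consequence is as follows. If $P\ge0$ is a polynomial on $\mathbb R^m$ of degree $t\le cm$, and $Y$ is standard Gaussian, then
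$$\Big|\frac1m\sum_{i=1}^m\mathbb E[P(Y)\mid Y_i=0]-\mathbb EP(Y)\Big|\le C\sqrt{t/m}\;\mathbb EP(Y).$$
This follows by differentiating the bound of Lemma 4 at $v=0$. The full lemma also controls higher differences in the number of zeros. We can therefore extrapolate from vectors that satisfy the pattern to vectors that violate it.

## 5 Applications

### 5.1 Application 1: Capacity of Optimal Composite Formats

Fix one capacity curve of the form proposed in [1], namely $\tilde\rho(x)=\tanh(F_0\log_{1/4}x)^{C_0}$ with $F_0,C_0>0$. Let $\rho_b$, $\rho_s$ and $\rho_{b,s}$ be its values at the optimal GMSE under a bit budget, under unstructured sparsity, and under both.

We have $1-\tilde\rho(x)\asymp x^{F_0/\log2}$ as $x\to0$, and $\tilde\rho'(4^{-b})<0$. Hence, as $s\to0$,
$$1-\rho_s\asymp s^{3F_0/\log2},\qquad 1-\frac{\rho_{b,s}}{\rho_b}=e^{-(\Gamma_b+o(1))/s^2}.$$
The product rule $\rho_{b,s}=\rho_b\rho_s$ would make these two quantities equal. Here it overstates the loss by more than any power of $1/s$.

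### 5.2 Application 2: Choosing a Pattern

Suppose that we tolerate an excess GMSE of $\delta\to0$. By Theorem 1, every admissible pattern has
$$M\ge c\log(1/\delta),\qquad s\le(1+o(1))\sqrt{\Gamma_b/\log(1/\delta)} .$$
Conversely, any group size $M\gg\log(1/\delta)$ attains this sparsity up to a factor $1-o(1)$.

## 6 Related Work

The GMSE metric and the product rule studied here come from Panferov et al. [1], who build on [2, 3]. Harma et al. [4] analyze how magnitude pruning interacts with block quantization. Qin [5] compares 2:4 sparsity with quantization for inference. These works concern specific compression schemes, whereas we optimize over all codebooks with a given pattern. Harbuzova, Ordentlich and Polyanskiy [7] bound the rate-distortion cost of a different hardware restriction, a codebook that cannot depend on activation statistics.

The closest theory restricts the *number of reproduction values*. Finamore and Pearlman [8] developed rate-distortion theory under this restriction. Wu and Verdú [9] used Gauss–Hermite quadrature to obtain exponentially small gaps in the analogous channel problem. Ma, Wu and Yang [10] proved upper and lower bounds for approximation by finite Gaussian mixtures. Our one-coordinate construction uses the quadrature idea of [9] and the reweighted rules of Karvonen, Oates and Girolami [11], at a different scale. The matching test for an atom is the classical Chebyshev–Markov–Stieltjes argument [12]. These results do not treat a constraint that couples the coordinates of a group.

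Gaussian cubature rules with sparse nodes are classical when negative weights are allowed [14], and the difficulty in Theorem 2 is positivity. Boolean analogues of that problem appear in work on bounded independence [15]. Lemma 4 is related in spirit to the dimension-free Bernstein–Markov inequalities of Eskenazis and Ivanisvili [16]. Polyanskiy, Suresh and Wu [17] also combine convex duality with a complex maximum principle. To our knowledge, Theorems 1 and 2 and the self-improving argument of Lemma 4 are new.

## 7 Discussion and Limitations

At a fixed bit budget, the single quantity $\min\{M,s^{-2}\}$ governs the cost of a sparsity pattern. There are three limitations.

First, we do not determine the leading constant in the exponent when $r=O(\sqrt M)$. Second, the codebooks are obtained nonconstructively, and the unspecified constants give no numerical guarantee for a small pattern such as 2:4. Third, our statements concern GMSE, whose link to training loss is empirical. They do not contradict the experiments of [1], which use scalar grids and count bits per surviving weight.

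## Appendix Roadmap

- **Setup** (Appendix A): the noise operator and its Hermite expansion.
- **Theoretical Support** (Appendix B): proofs of both theorems, followed by the four lemmas they use.

## A Setup

**Constants.** Put $D=4^{-b}$, $\kappa=1-D$ and $\lambda=\kappa/(1+\tau)$. Then $\tau^2=1-\kappa^2$ and $\log(1/\lambda)=\operatorname{artanh}\tau$. Constants $c,C>0$ may change from line to line. They depend only on $b$, uniformly on compact subsets of $(0,\infty)$. A subscript indicates further dependence on a parameter $\epsilon\in(0,1/2)$.

**The Noise Operator.** We write $\gamma$ for the law $\mathcal N(0,1)$ and for its density, and likewise $\gamma_\tau$ for $\mathcal N(0,\tau)$. Consider the channel $y\mapsto\sqrt\kappa\,y+\sqrt D\,Z$ on $\mathbb R^m$, with $Z$ standard Gaussian. For a complex input measure $\alpha$, let $T\alpha$ be the density of the output with respect to $\gamma^{\otimes m}$. Thus $T\gamma^{\otimes m}=1$. The adjoint is $T^*h(y)=\mathbb E\,h(\sqrt\kappa\,y+\sqrt D\,Z)$.

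Let $\|\cdot\|_2$ be the norm of $L^2(\gamma^{\otimes m})$, and set $\|\alpha\|=\|T\alpha\|_2$. This norm is multiplicative on product measures and is at least $|\alpha(\mathbb R^m)|$. If $\alpha$ has total mass one, then
$$\|\alpha\|^2=1+\|\alpha-\gamma^{\otimes m}\|^2 .\tag{1}$$
For probability measures $\mu$, define the divergence and its optimal value per coordinate:
$$K_D(\mu)=-\int\log T\mu\,d\gamma^{\otimes m},\qquad \mathcal K(D)=\frac1M\inf_{\mu(\Sigma)=1}K_D(\mu).$$

**Hermite Functions.** Let $\psi_0,\psi_1,\dots$ be the orthonormal basis of $L^2(\mathbb R,dy)$ for which $\psi_j/\gamma_\tau$ is a polynomial of degree $j$. We have $|\psi_j|\le(\pi\tau)^{-1/4}$ by [13]. Since Hermite functions are Fourier eigenfunctions, also $|\int\psi_j\,dy|\le C$. Mehler's formula [12] states that, for $0\le a<1$,
$$\sum_ja^j\psi_j(y)\psi_j(y')=\frac1{\sqrt{\pi\tau(1-a^2)}}\exp\Big(-\frac{(1+a^2)(y^2+y'^2)-4ayy'}{2\tau(1-a^2)}\Big).$$
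A Gaussian integral gives
$$\int T\delta_y\,T\delta_{y'}\,d\gamma=\frac1\tau\exp\Big(\frac{2\kappa yy'-\kappa^2(y^2+y'^2)}{2\tau^2}\Big).$$
In particular, $\|\delta_y\|\le Ce^{y^2/4}$. The last kernel is a constant $A=A(b)>0$ times Mehler's kernel at $a=\lambda$, divided by $\gamma(y)\gamma(y')$. Hence, whenever $\int e^{y^2/4}d|\alpha|<\infty$,
$$\|\alpha\|^2=A\sum_j\lambda^j|\hat\alpha_j|^2,\qquad\text{where }\ \hat\alpha_j=\int\frac{\psi_j}{\gamma}\,d\alpha .\tag{2}$$

Finally, put $[\alpha]=\int\gamma(y)^{-1}d|\alpha|(y)$. Integrating Mehler's formula at $y=y'$ over $a\in(0,1)$ gives $\sum_j\psi_j(y)^2/(j+1)\le C$. With Minkowski's inequality and the uniform bound on $\psi_j$, we obtain
$$\sum_j\frac{|\hat\alpha_j|^2}{j+1}\le C[\alpha]^2,\qquad|\hat\alpha_j|\le C[\alpha].\tag{3}$$

**Convention for Polynomials.** In statements about polynomials and moments we take $\tau=1$ and do not use $T$. Then (3) still holds, the constants do not depend on $b$, and $\psi_j/\gamma$ is a polynomial of degree $j$.

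## B Theoretical Support

### Proof of Theorem 1

**Lower bounds.** Let $n$ be the least odd integer with $(1+\epsilon)\sqrt\tau\,w_n\le s$, where $w_n\sim\sqrt{\pi/(2n)}$ is defined in Lemma 2. Lemmas 1(i) and 2(ii) give
$$\Delta_b(r,M)\ge c\,\epsilon^2\lambda^{2n}$$
for every pattern of sparsity at least $s$. Here $n\le C/s^2$, and $2n\log(1/\lambda)\sim(1+\epsilon)^2\Gamma_b/s^2$ as $s\to0$.

Next, take $h(x)=\prod_{i\le M}(\cos x_i-e^{-D/2})$. Then $T^*h$ vanishes on $\Sigma$, we have $|h|\le2^M$, and the Gaussian mean of $h$ is $(e^{-1/2}-e^{-D/2})^M$. Pinsker's inequality gives $K_D(\mu)\ge ce^{-CM}$ for every $\mu$ on $\Sigma$. By Lemma 1(i), $\Delta_b(r,M)\ge ce^{-CM}$. Since $\epsilon$ is arbitrary, this proves the lower bounds on the excess in (a) and (b).

**Reducing the group size.** For the upper bounds, fix $\epsilon$. Since $\Delta_b\le1$, we may assume that $L$ is large. We first bound $\mathcal K(D)$.

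If $M>s^{-4}$, split the group into subgroups of sizes $M_i\in[s^{-3},3s^{-3}]$ and require $\lceil sM_i\rceil$ zeros in each. Their sparsities lie in $[s,s(1+s^2)]$, and $K_D$ is additive on product measures. It therefore suffices to treat $M\le s^{-4}$, in which case $M\le L^2$.

**An independent construction.** Now let $n$ be the largest odd integer with $n\le M$ and $(1-\epsilon)^3\sqrt\tau\,w_n\ge s$. As $L\to\infty$,
$$n\sim\min\Big\{M,\ \frac{(1-\epsilon)^6\pi\tau}{2s^2}\Big\}.\tag{4}$$
With $\nu_n$ from Lemma 2(i), put
$$\nu=\epsilon\gamma+(1-\epsilon)\frac{\nu_n}{\nu_n(\mathbb R)}=p\,\delta_0+(1-p)\beta,\qquad p=\nu\{0\}.\tag{5}$$
Since $|\nu_n(\mathbb R)-1|\le\|\nu_n-\gamma\|$, we have $\|\nu-\gamma\|^2\le Cn\lambda^{2n}$. For large $L$, we also have $p\asymp n^{-1/2}$ and $r\le(1-\epsilon)pM$. Thus $p\to0$, $pM\to\infty$ and $\|\beta-\gamma\|\to0$, so Lemma 3 applies. By (1),
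$$\|\nu^{\otimes M}-\gamma^{\otimes M}\|^2\le CMn\lambda^{2n}\le1 .$$

**Enforcing the pattern.** Let $d$ be the $L^2$ distance from $T\nu^{\otimes M}$ to the convex hull of $\{T\delta_y:y\in\Sigma\}$. If $d>0$, Hilbert space separation gives $h$ with $\|h\|_2=1$ and
$$T^*h\ge a+d\ \text{ on }\Sigma,\qquad\text{where }\ a=\int T^*h\,d\nu^{\otimes M}\ \text{ and }\ |a|\le2 .$$
Lemma 3 applied to $h-a-d$ gives $d\le e^{-c_\epsilon M}(3+d)$, so $d\le6e^{-c_\epsilon M}$. Hence some probability measure $\mu$ on $\Sigma$ satisfies
$$\|\mu-\gamma^{\otimes M}\|^2\le Ce^{-2c_\epsilon M}+CMn\lambda^{2n}.$$
By Lemma 1(iii), (4) and $M\le L^2$,
$$\log\frac1{\mathcal K(D)}\ge(1-o(1))\min\Big\{c_\epsilon M,\ \frac{(1-\epsilon)^6\Gamma_b}{s^2}\Big\}\qquad(L\to\infty).$$
This estimate is locally uniform in $b$, so Lemma 1(ii) applies. Taking $\epsilon=1/4$ proves (a).

In (b), we have $Ms^2\to\infty$, so the second term is eventually the minimum. We shrink the interval in Lemma 1(ii), use the continuity of $\Gamma_b$, and let $\epsilon\to0$. For unstructured sparsity, take $M=\lceil s^{-3}\rceil$ and $r=\lceil sM\rceil$. ∎

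### Proof of Theorem 2

The monomial $\prod_iy_i^2$ shows that $t(r,M)<2M$. Under any law on $\Sigma$, some coordinate vanishes with probability at least $s$. By Lemma 2(ii), $t(r,M)<2n$ whenever $w_n<s$. This proves both upper bounds.

For the lower bounds we may assume that $L$ is large, since the law $\delta_0$ shows $t(r,M)\ge1$. Use (4) and (5) with $\tau=1$. Then $\nu^{\otimes M}$ has Gaussian moments up to degree $2n-1$. Let $d$ be the largest even integer not exceeding $\min\{2n-1,c_\epsilon M\}$. By Lemma 3, every polynomial of degree at most $d$ that is nonnegative on $\Sigma$ has nonnegative Gaussian mean.

By finite-dimensional separation, there is a sequence of laws on $\Sigma$ whose moments up to degree $d$ converge to the Gaussian ones. A subsequence converges weakly to a law on the closed set $\Sigma$. By uniform integrability, the limit matches all moments up to degree $d-1$. Thus $t(r,M)\ge d-1$, and both lower bounds follow from (4). ∎

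### Supporting Lemmas

**Lemma 1 (From distortion to divergence).**

*(i) The excess $\Delta_b(r,M)$ is at least $2D\,\mathcal K(D)$. It is also at least $2D\inf K_D(\mu)$, where the infimum is over laws on $\mathbb R$ with $\mu\{0\}\ge s$.*

*(ii) Let $U\subset(0,1)$ be a compact interval with $D$ in its interior. If $\sup_U\mathcal K$ is small enough in terms of $U$ and $D$, then $\Delta_b(r,M)\le2\sup_U\mathcal K$.*

*(iii) If a law $\mu$ on $\Sigma$ has $\|\mu-\gamma^{\otimes M}\|^2\le\xi\le1/2$, then $\mathcal K(D)\le C\xi\log(1/\xi)$.*

*Proof.* We apply the rate-distortion theorem [6] to the source $X\sim\gamma^{\otimes M}$ with reproduction alphabet $\Sigma$. The reproduction letter $0$ has finite expected distortion, so the theorem gives
$$D+\Delta_b(r,M)=\inf\Big\{\tfrac1M\mathbb E|X-\hat X|^2:\ \hat X\in\Sigma,\ I(X;\hat X)\le\tfrac M2\log\tfrac1D\Big\}.\tag{6}$$
In any dimension $m$, if $\mu$ is the law of $\hat X/\sqrt\kappa$, the Gibbs variational inequality gives
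$$I(X;\hat X)+\frac{\mathbb E|X-\hat X|^2}{2D}\ge-\mathbb E\log\int e^{-|X-\sqrt\kappa y|^2/2D}d\mu(y)=\frac m2\log\frac eD+K_D(\mu).\tag{7}$$
Conversely, given any $\mu$, draw $y$ with conditional law proportional to $e^{-|X-\sqrt\kappa y|^2/2D}d\mu(y)$ and set $\hat X=\sqrt\kappa\,y$. Then the left side of (7) is at most the right side.

The problem (6) is convex and strictly feasible, and $\Sigma$ is a cone. Lagrange duality, with multiplier $2D'/M$, therefore gives $D+\Delta_b(r,M)=\sup_{D'\ge0}\Phi(D')$, where $\Phi$ is concave and
$$\Phi(D')=D'\log\frac{eD}{D'}+2D'\mathcal K(D')\qquad(0<D'<1).$$

(i) The first bound follows by taking $D'=D$. For the second, apply (7) to each coordinate and sum. Then use $\sum_iI(X_i;\hat X_i)\le I(X;\hat X)$ and the convexity of $K_D$. The average coordinate law has mass at least $s$ at zero.

(ii) The first term of $\Phi$ has the unique maximum $D$, attained at $D'=D$. If $\sup_U\mathcal K$ is small, then $\Phi<D\le\Phi(D)$ at both ends of $U$. By concavity, $\sup\Phi=\sup_U\Phi\le D+2\sup_U\mathcal K$.

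(iii) Let $f=T\mu$ and $B=\{f<1/2\}$. By Chebyshev's inequality, $B$ has Gaussian measure at most $4\xi$. For $\mu'=(1-\xi)\mu+\xi\delta_0$, we have
$$-\log T\mu'\le2\xi-(f-1)+(f-1)^2\ \text{ off }B,\qquad-\log T\mu'\le\log\frac1\xi+\frac{|x|^2}{2D}\ \text{ on }B .$$
The first part integrates to at most $3\xi$, because $\int_{B^c}(f-1)\,d\gamma^{\otimes M}\ge0$. The second integrates to at most $C\xi(M+\log(1/\xi))$, by Jensen's inequality and $\mathbb Ee^{|X|^2/4}=2^{M/2}$. Dividing by $M$ gives the claim. ∎

**Lemma 2 (One coordinate).** *For odd $n$, let $w_n=(n-1)!!/n!!$, so that $w_n\sim\sqrt{\pi/(2n)}$.*

*(i) There is a finitely supported positive measure $\nu_n$ with $\nu_n\{0\}=\sqrt\tau\,w_n$ and $\|\nu_n-\gamma\|^2\le Cn\lambda^{2n}$. For $\tau=1$, it has Gaussian moments up to degree $2n-1$.*

*(ii) If a law $\mu$ on $\mathbb R$ has $\mu\{0\}\ge(1+\epsilon)\sqrt\tau\,w_n$, then $K_D(\mu)\ge c\epsilon^2\lambda^{2n}$. For $\tau=1$, such a law cannot have Gaussian moments up to degree $2n-2$.*

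*Proof.* Let $\omega$ be the $n$-point Gauss quadrature measure of $\gamma_\tau$. We use four classical facts [12]:

- It is exact up to degree $2n-1$.
- Its weight at zero is $w_n$.
- Its nodes satisfy $y^2\le\tau(4n+2)$.
- Its even moments are at most those of $\gamma_\tau$, by the quadrature remainder formula.

(i) Put $\nu_n=(\gamma/\gamma_\tau)\,\omega$. Its atom at zero is $\sqrt\tau\,w_n$. By exactness, its coefficients in (2) agree with those of $\gamma$ for $j<2n$. Moreover,
$$[\nu_n]\le C\int e^{y^2/2\tau}d\omega\le C\int e^{(1-1/n)y^2/2\tau}d\omega\le C\int e^{(1-1/n)y^2/2\tau}d\gamma_\tau=C\sqrt n .$$
By (3), the remaining coefficients of $\nu_n-\gamma$ are at most $C\sqrt n$ in absolute value. Now apply (2).

(ii) Let $\mathcal L$ be the Lagrange polynomial of the node $0$, of degree $n-1$. Then $g=\mathcal L^2\gamma_\tau/w_n$ is a probability density in the span of $\psi_0,\dots,\psi_{2n-2}$. Its coefficients are bounded by $\sup_j\|\psi_j\|_\infty$. Since $g\ge0$ and $g(0)/\gamma(0)=1/(\sqrt\tau\,w_n)$,
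$$\epsilon\le\int\frac g\gamma\,d(\mu-\gamma)\le C\sum_{j\le2n-2}|\hat\mu_j-\hat\gamma_j| .\tag{8}$$
This proves the assertion about moments.

For the divergence, put $h_j=T(\psi_j\gamma)/(A\lambda^j)$. Identity (2) and its polarization give $\|h_j\|_2\le C\lambda^{-j/2}$ and $T^*h_j=\psi_j/\gamma$. Since $T$ is positive and $T\gamma=1$, also $\|h_j\|_\infty\le C\lambda^{-j}$.

Let $f=T\mu$ and $H=\|\sqrt f-1\|_2$, so that $H^2\le K_D(\mu)$. From $|f-1|\le2|\sqrt f-1|+(\sqrt f-1)^2$ we obtain
$$|\hat\mu_j-\hat\gamma_j|=\Big|\int h_j(f-1)\,d\gamma\Big|\le C\big(\lambda^{-j/2}H+\lambda^{-j}H^2\big).$$
By (8), $\epsilon\le C(\lambda^{-n}H+\lambda^{-2n}H^2)$, and hence $H\ge c\epsilon\lambda^n$. ∎

In the last two lemmas, $\beta\ge\epsilon\gamma$ is a probability measure consisting of a multiple of $\gamma$ and finitely many atoms. Each lemma has a polynomial case (P) and a smoothed case (S).

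**Lemma 3 (From independent zeros to an exact pattern).** *There are $c_\epsilon,C_\epsilon>0$ with the following property. Let $\nu=p\delta_0+(1-p)\beta$, where $p\le c_\epsilon$, $pM\ge C_\epsilon$ and $r\le(1-\epsilon)pM$. Suppose that $Q\ge0$ on $\Sigma_{r,M}$.*

*(P) If $Q$ is a polynomial of degree at most $c_\epsilon M$, then $\int Q\,d\nu^{\otimes M}\ge0$.*

*(S) If $Q=T^*h$ and $\|\beta-\gamma\|\le c_\epsilon$, then $\int Q\,d\nu^{\otimes M}\ge-e^{-c_\epsilon M}\|h\|_2$.*

*Proof.* By averaging over permutations, we may assume that $Q$ is symmetric. Put $\theta=\epsilon/2$. We first choose $\eta$ small in terms of $\epsilon$, and then choose the constants of the statement in terms of $\eta$. Let $J=\lfloor\eta^2M/2\rfloor$. For $0\le k\le pM$ and $m=M-k$, we may then assume $J\le\eta^2m\le3J$.

In case (P), we may assume $\deg Q<J$. In case (S), we may assume $\|\beta-\gamma\|\le\eta$ and $2\|\delta_0\|^{pM}\le e^{J/2}$. In that case we also normalize $\|h\|_2=1$ and then add the constant $e^{-J/2}$ to $h$ and $Q$. In both cases it remains to prove $\int Q\,d\nu^{\otimes M}\ge0$.

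Let $P_k$ be $Q$ with its first $k$ arguments set to zero, and define
$$q(k)=\int P_k\,d\beta^{\otimes(M-k)},\qquad\partial q(k)=q(k+1)-q(k).$$
For $k\ge r$ we have $P_k\ge0$ everywhere, and in case (S) also $q(k)\ge e^{-J/2}$. In case (S), for $k\le pM$, we can write $P_k=T^*h_k$ with $\|h_k\|_2\le2\|\delta_0\|^k\le e^{J/2}$. By symmetry,
$$\int P_k\,d\big((1-v)\beta+v\delta_0\big)^{\otimes m}=\sum_j\binom mj\partial^jq(k)\,v^j .\tag{9}$$

**Bounding differences for $r\le k\le pM$.** Lemma 4 applies to $P_k$. For $1\le j\le J$, use Cauchy's estimate in (9) on the circle $|v|=cj/(\eta m)$, whose radius is at most $c\eta$. With $\binom mj\ge(m/j)^j$, this gives
$$|\partial^jq(k)|\le(C_\epsilon\eta)^jq(k)\le\theta^jq(k).\tag{10}$$
In particular, $q(k)\ge(1-\theta)^{k-r}q(r)$ in this range.

**Extrapolating to $k<r$.** We claim that
$$|\partial^jq(k)|\le\theta^j(1-\theta)^{k-r}q(r)\qquad(0\le k\le r,\ 0\le j\le J).\tag{11}$$
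For $k=r$, this follows from (10).

Next take $j=J$. In case (P), $\partial^Jq=0$, because $(\delta_0-\beta)^{\otimes J}$ annihilates polynomials of degree less than $J$. In case (S), identity (1) bounds (9) on the circle $|v|=\eta$ by $e^{J/2}(1+C\eta^2)^{m/2}\le C^J$. Since $\binom mJ\ge\eta^{-2J}$, we get $|\partial^Jq(k)|\le(C\eta)^J\le\theta^Jq(r)$.

The remaining cases follow by downward induction on $k$ and $j$, using $\partial^jq(k)=\partial^jq(k+1)-\partial^{j+1}q(k)$.

**Averaging.** Let $B\sim\mathrm{Bin}(M,p)$. The two preceding steps, together with $q(k)\ge0$ for $k>pM$, give
$$\int Q\,d\nu^{\otimes M}=\mathbb E\,q(B)\ge q(r)\,\mathbb E\Big[(1-\theta)^{B-r}\big(\mathbf 1_{\{r\le B\le pM\}}-\mathbf 1_{\{B<r\}}\big)\Big].$$
Weighting by $(1-\theta)^B$ turns the law of $B$ into $\mathrm{Bin}(M,p')$, where
$$(1-\theta)p\le p'=\frac{p(1-\theta)}{1-p\theta}\le(1-\theta/2)p .$$
Its mean lies in $[r,pM]$, at distance at least $\epsilon pM/4$ from both ends. By Chebyshev's inequality, this interval has probability at least $1/2$ once $pM\ge32/\epsilon^2$. The expectation above is therefore nonnegative. ∎

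**Lemma 4 (Slow growth).** *Let $0<\eta\le c_\epsilon$, let $P\ge0$ on $\mathbb R^m$, and write $F(\alpha)=\int P\,d\alpha^{\otimes m}$. Assume one of the following.*

*(P) $P$ is a polynomial of degree at most $\eta^2m$.*

*(S) $P=T^*h$, where $\|h\|_2\le e^{\eta^2m}F(\beta)$, and $\|\beta-\gamma\|\le\eta$.*

*Then, for all complex $v$ with $|v|\le c\eta$,*
$$\big|F\big((1-v)\beta+v\delta_0\big)\big|\le F(\beta)\,e^{C_\epsilon\eta m|v|}.$$

*Proof.* If $F(\beta)=0$, then $P=0$, so we normalize $F(\beta)=1$. Put $\sigma_0=1$ in case (P) and $\sigma_0=\frac14\log(1/\lambda)$ in case (S). For a complex measure $\ell$ on $\mathbb R$, let
$$\beta_\ell=\beta+\ell-\ell(\mathbb R)\beta ,$$
which has total mass one. Let $\Lambda\ge0$ be the least number such that
$$|F(\beta_\ell)|\le e^{\Lambda[\ell]}\qquad\text{whenever }[\ell]\le\eta\sigma_0 .\tag{12}$$
It is finite, because $P(y)=O(e^{|y|^2/4})$ implies $F(\beta_\ell)=1+O([\ell])$, with constants depending on $P$ and $\beta$. We will bound $\Lambda$ in terms of itself.

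**An analytic family.** Fix $\ell\ne0$ as in (12), and put $\sigma=[\ell]/\eta\le\sigma_0$. Write $\hat\ell_j=a_j+ia_j'$ with $a_j,a_j'$ real. For a cutoff $j_0$ and $z\in\mathbb C$, define
$$u_j(z)=a_j'\,\frac{\cos((j+1)z)}{\cosh((j+1)\sigma)}-a_j\,\frac{\sin((j+1)z)}{\sinh((j+1)\sigma)},\qquad\phi_z=\sum_{j\le j_0}u_j(z)\psi_j .$$
Set $\ell_z=i\phi_z\gamma$ and $f(z)=F(\beta_{\ell_z})$. The function $f$ is a trigonometric polynomial.

Since $iu_j(i\sigma)=\hat\ell_j$, the measures $\ell_{i\sigma}$ and $\ell$ have the same coefficients up to $j_0$. Hence $f(i\sigma)\to F(\beta_\ell)$ as $j_0\to\infty$. In case (P) the relevant moments eventually agree, and in case (S) we have $\|\ell_{i\sigma}-\ell\|\to0$ by (2). All bounds below are uniform in $j_0$.

For real $x$, put $H(x)=\int\phi_x^2\,dy=\sum_{j\le j_0}u_j(x)^2$. Extend $H$ to a bounded nonnegative harmonic function on the upper half-plane. At $i\sigma$, the extensions of $\cos^2kx$, $\sin^2kx$ and $\sin kx\cos kx$ equal $e^{-k\sigma}\cosh k\sigma$, $e^{-k\sigma}\sinh k\sigma$ and $0$. Using $\cosh u\ge\sinh u\ge u$ and (3), we obtain
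$$H(x)\le\sum_j\frac{|\hat\ell_j|^2}{(j+1)^2\sigma^2}\le C\eta^2,\qquad H(i\sigma)\le\sum_j\frac{|\hat\ell_j|^2}{(j+1)\sigma}\le C\eta[\ell].\tag{13}$$

**Bounding $f$ on the real axis.** Here the perturbation of $\beta$ is purely imaginary, so it changes the modulus only to second order. With $\bar\phi=\int\phi_x\,d\gamma$, we have
$$\beta_{\ell_x}=(1+ig)\beta,\qquad g=\phi_x\frac{d\gamma}{d\beta}-\bar\phi ,$$
and $g$ is real. Since $|1+ig|\le1+g^2/2$ and $d\gamma/d\beta\le1/\epsilon$,
$$|\beta_{\ell_x}|\le(1+\bar\phi^2)\beta+\ell'=W\beta_{\ell'/W},\qquad\text{where }\ \ell'=\frac{\phi_x^2\gamma}{\epsilon},\quad W=1+\bar\phi^2+\ell'(\mathbb R).$$
We have $1\le W\le1+2H(x)/\epsilon$ and $[\ell']=H(x)/\epsilon$. By (13), $[\ell']\le\eta\sigma_0$ when $\eta$ is small, so (12) applies to $\ell'/W$. Because $P\ge0$, it follows that
$$\log|f(x)|\le m\log W+\Lambda[\ell']\le\frac{2m+\Lambda}{\epsilon}\,H(x).\tag{14}$$

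**Bounding $f$ off the real axis.** We claim that
$$\log|f(i\sigma)|\le\frac{2m+\Lambda}{\epsilon}\,H(i\sigma)+C\eta^2m\,\sigma .\tag{15}$$

In case (P), the moment of $\beta_{\ell_z}$ of order $d\ge1$ involves only $u_0,\dots,u_d$. It is therefore a trigonometric polynomial of degree at most $d+1\le2d$. The moment of order zero is constant, so $f$ has degree at most $2\eta^2m$. Thus
$$\log|f(z)|-\frac{2m+\Lambda}\epsilon H(z)-2\eta^2m\operatorname{Im}z$$
is subharmonic and bounded above on the upper half-plane. It is nonpositive on the real axis by (14), and the maximum principle gives (15).

In case (S), consider the line $\operatorname{Im}z=\sigma_0$. There (3) gives $|u_j(z)|\le C\eta\lambda^{-j/4}$, so $\|\ell_z\|\le C\eta$ by (2). Hence $\|\beta_{\ell_z}-\gamma\|\le C\eta$, and (1) yields
$$|f(z)|\le\|h\|_2\,\|\beta_{\ell_z}\|^m\le e^{C\eta^2m}.$$
The periodic subharmonic function
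$$\log|f(z)|-\frac{2m+\Lambda}\epsilon H(z)-C\eta^2m\,\frac{\operatorname{Im}z}{\sigma_0}$$
is therefore nonpositive on both sides of the strip $0\le\operatorname{Im}z\le\sigma_0$. The maximum principle again gives (15).

**Closing the estimate.** Insert (13) and $\sigma=[\ell]/\eta$ into (15), and let $j_0\to\infty$. By the minimality of $\Lambda$,
$$\Lambda\le\frac{C\eta}{\epsilon}(m+\Lambda).$$
For $\eta\le\epsilon/(2C)$, this gives $\Lambda\le2C\eta m/\epsilon$. The lemma follows from (12) with $\ell=v\delta_0$, for which $[\ell]=\sqrt{2\pi}\,|v|$. ∎
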